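\documentclass{article}
\usepackage[a4paper, centering, margin=2cm]{geometry}
\usepackage{amsmath,amsthm,charter}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Test}{Validity Test}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Observation}{Observation}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\msunif}[1]{\overline{\operatorname{ms}}^{\operatorname{unif}}_{#1}}

\begin{document}

\title{A Short Analysis of Mode Transitions upon\\ Identical and Uniform Multiprocessor Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a multi-mode real-time system changes mode, it must finish the jobs of the old mode and enable the tasks of the new one on time. N\'elis, Meumeu Yomsi, Andersson and Goossens gave tests for two transition protocols, SM-MSO and AM-MSO. Their model has individually schedulable modes with disjoint sets of sporadic constrained-deadline tasks, and global, preemptive, work-conserving Fixed-Job-Priority schedulers upon identical or uniform processors. We give a short, self-contained proof of their analysis in the same model. One lemma, which charges idle capacity to the last jobs to complete, yields all their priority-independent upper-bounds. In particular, two bounds whose proofs were deferred to some forty pages of a thesis follow, in a sharper form, from one telescoping sum. Two corrections are needed. One recurrence lacks a positive part. The AM-MSO test guarantees the old-mode deadlines and the transition deadlines, but a counterexample shows that it does not guarantee the deadlines of new-mode jobs.
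\end{abstract}

\section{Introduction}

Many hard real-time applications have several operating modes, each with its own tasks. Checking every mode separately is not enough. When a mode change is requested, some jobs of the \emph{old mode} are still pending, and starting the \emph{new mode} at once may overload the processors. A transition protocol therefore holds back the new tasks, and the designer needs to know for how long.

N\'elis, Meumeu Yomsi, Andersson and Goossens~\cite{NMAG} study a synchronous protocol, SM-MSO, which waits for all the old jobs, and an asynchronous one, AM-MSO, which enables new tasks as CPUs become free. Their main result is a family of tests for these protocols. It covers identical and uniform platforms, with Fixed-Job-Priority (FJP) and Fixed-Task-Priority (FTP) schedulers, and it rests on upper-bounds on the instants at which the CPUs become free. We collect this result in Theorem~\ref{thm:main} and give a simpler proof.

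\subsection{Related work}

The existing proof is spread over several publications.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item The reduction to a worst-case set of jobs uses the predictability theorems of Ha and Liu~\cite{HaLiu} and of Cucu-Grosjean and Goossens~\cite{CG}.
\item The FJP bound for identical platforms uses a lemma of~\cite{NGA} on the gaps between the instants at which CPUs become free.
\item For uniform platforms, one FJP bound and the FTP recurrence come from~\cite{MNG}. The test uses two more FJP bounds, for whose proofs~\cite{NMAG} refers to pages 138--163 and 351--367 of the thesis~\cite{Nelis}. We know that argument only through its description in~\cite{NMAG}.
\end{itemize}
Later analyses such as~\cite{GR,LS} concern other protocols.

Charging idle time to work that is executed meanwhile is an idea of Graham~\cite{Graham}. The closest argument to ours that we know is that of Jiang, Guan, Long and Yi~\cite{JGLY}, who use the parameter $\lambda$ of Funk, Goossens and Baruah~\cite{FGB} to charge the idle capacity of a uniform platform to one chain of jobs. For independent jobs this chain is a single job, and the resulting bound implies none of the three uniform makespan bounds of~\cite{NMAG} (Example~\ref{ex:numbers}).

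\subsection{Contribution and paper organization}

We order the jobs by completion time and spread the charge over the last few of them. The priorities then disappear from the problem, and each FJP bound reduces to an inequality on the CPU speeds alone. The remaining steps are short forms of known arguments: Lemma~\ref{lem:mono} is the induction of~\cite{CG} without its case distinction, and Lemma~\ref{lem:ftp} inserts jobs one by one as in~\cite{MNG}. Both are proved here. The only result we quote is the rearrangement inequality~\cite{HLP}: the sum of the pairwise products of two real sequences is largest when they are sorted in the same order, and smallest when they are sorted in opposite orders.

Our statement departs from a literal reading of~\cite{NMAG} in two places, where that reading is false. First, the AM-MSO test does not protect the deadlines of new-mode jobs (Example~\ref{ex:async}). We prove that it protects the old-mode deadlines and the transition deadlines. Second, the uniform FTP recurrence needs a positive part (Example~\ref{ex:plus}).

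Section~\ref{sec:model} gives the model and Section~\ref{sec:protocols} states the theorem. Section~\ref{sec:basic} proves the two basic lemmas. Sections~\ref{sec:ident}--\ref{sec:ftp} derive the bounds, and Section~\ref{sec:conclusion} concludes.

\section{Models of computation and specifications}
\label{sec:model}

\subsection{Application and platform specifications}

The platform has $m$ CPUs of speeds $0<s_1\le\dots\le s_m$. It is \emph{identical} if every speed is $1$, and \emph{uniform} in general. We write
\[ \sigma_j\equals s_1+\dots+s_j,\qquad \sigma_0\equals 0,\qquad S\equals\sigma_m. \]
Each mode consists of at least $m$ independent sporadic tasks, and no task belongs to two modes. A task has a worst-case execution time (WCET), a minimum inter-arrival time, and a relative deadline no larger than its minimum inter-arrival time. Each mode has its own scheduler, which meets all the deadlines when that mode runs alone on the platform.

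\subsection{Scheduler specifications}

An FJP scheduler gives the jobs distinct priorities that never change. It is FTP if these are inherited from a fixed order on the tasks. A job is \emph{active} from its release to its completion and uses at most one CPU at a time. Preemptions and migrations are free. An active job with exactly $h$ active jobs of higher priority runs at speed
\[ v(h)\equals\begin{cases}s_{m-h}&\text{if }h<m,\\ 0&\text{otherwise.}\end{cases} \]
This rule describes both scheduler classes of~\cite{NMAG}: weakly work-conserving upon identical platforms, and strongly work-conserving upon uniform ones.

\subsection{Mode transition specifications}

As in~\cite{NMAG}, a transition is analyzed on its own, starting from a schedule of the old mode alone. Let the request occur at time $0$. The old tasks stop releasing jobs, and their active jobs, the \emph{rem-jobs}, continue under the old scheduler. Each new task $\tau$ must be \emph{enabled}, that is, allowed to release jobs, by its \emph{transition deadline} $\mathcal D(\tau)$, which may depend on the old mode. A protocol is \emph{valid} if it meets all job deadlines and transition deadlines in every transition.

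Let $c_1\le\dots\le c_n$ be the WCETs of the old mode, and put
\[ P_i\equals c_1+\dots+c_i,\qquad P_0\equals 0,\qquad P\equals P_n,\qquad b_k\equals c_{n-m+k}. \]
Thus $b_1\le\dots\le b_m$ are the $m$ largest WCETs. The old mode has met its deadlines up to time $0$, so each task has at most one rem-job. A task that has none is given an empty one, which completes at time $0$. The \emph{size} of a rem-job is the work it executes after time $0$.

\begin{Definition}[Idle-instants~\cite{NMAG}]
A CPU is \emph{idle} when it runs no rem-job. For $1\le k\le m$, the idle-instant $t_k$ is the first time $t\ge0$ at which at least $k$ CPUs are idle, that is, at most $m-k$ rem-jobs are unfinished. The \emph{makespan} is $t_m$.
\end{Definition}

Equivalently, $t_1\le\dots\le t_m$ are the last $m$ completion times of the rem-jobs.

\section{The protocols SM-MSO and AM-MSO}
\label{sec:protocols}

\subsection{Description of the protocols}

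SM-MSO enables every new task at time $t_m$.

AM-MSO ranks all rem-jobs above all new-mode jobs and works in rounds $k=1,\dots,m$. Round $k$ takes place at time $t_k$. It scans the new tasks not yet enabled, in a fixed order of non-decreasing transition deadline. A task is enabled if, together with those already enabled, it forms a set that the new scheduler can schedule upon the $k$ slowest CPUs. The round $\kappa(\tau)$ in which $\tau$ is enabled does not depend on the values of the $t_k$, so it can be computed at design-time.

Under both protocols, the rem-jobs progress as if the new mode were absent.

\subsection{Design of the validity tests}

The tests of~\cite{NMAG} take upper-bounds $\bar t_k$ on the idle-instants as input.

\begin{Test}[SM-MSO]\label{test:sync}
Accept if, for every transition and every new task $\tau$, we have $\bar t_m\le\mathcal D(\tau)$.
\end{Test}

\begin{Test}[AM-MSO]\label{test:async}
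Accept if, for every transition and every new task $\tau$, we have $\bar t_k\le\mathcal D(\tau)$ for all $k\le\kappa(\tau)$.
\end{Test}

For FJP schedulers the bounds are built from the following expressions, where $0^0=1$:
\begin{align*}
I_k&\equals\begin{cases}c_k&\text{if }n=m,\\ \bigl(P+(k-1)b_k\bigr)/m&\text{if }n>m,\end{cases}\\
U_k&\equals\frac{1}{S-\sigma_{k-1}}\Bigl(P-\sum_{j<k}\frac{s_jP_{n-m+j}}{S}\Bigr),\\
G(\gamma)&\equals\sum_{i=1}^n\Bigl(\frac{c_i}{s_m}+\frac{\gamma P_{i-1}}{S}\Bigr)(1-\gamma)^{n-i}.
\end{align*}
Let $\rho\equals\min_i s_i/\sigma_i$. The bounds $\msunif1$, $\msunif2$ and $\msunif3$ of~\cite{NMAG} are $U_m$, $G(s_1/s_m)$ and $G(\rho)$, respectively. For an FTP scheduler, let $F_k$ be the $k$th idle-instant of the \emph{critical rem-job set}, in which every task has a rem-job of size equal to its WCET.

\begin{Theorem}[After~\cite{NMAG}]\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold under both protocols, for every transition and every $k\in\{1,\dots,m\}$.
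\begin{enumerate}
\item[(a)] Every rem-job meets its deadline.
\item[(b)] For FJP schedulers upon identical platforms, $t_k\le I_k$.
\item[(c)] For FJP schedulers upon uniform platforms, $t_k\le U_k$ and $t_m\le\min\{U_m,\,G(s_1/s_m),\,G(\rho)\}$.
\item[(d)] For FTP schedulers upon identical or uniform platforms, the largest possible value of $t_k$ is $F_k$, and Recurrence~\eqref{eq:rec} computes it.
\item[(e)] Let the $\bar t_k$ be any of these bounds that apply. If Test~\ref{test:sync} accepts, then SM-MSO is valid. If Test~\ref{test:async} accepts, then AM-MSO meets all rem-job deadlines and all transition deadlines.
\end{enumerate}
\end{Theorem}

\section{Some basic results}
\label{sec:basic}

\subsection{Monotonicity}

\begin{Lemma}[See~\cite{HaLiu,CG,MNG}]\label{lem:mono}
Fix the release times and priorities of the jobs. If execution requirements are reduced, possibly to zero, or if CPUs are added, then no job completes later.
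\end{Lemma}
\begin{proof}
Only finitely many jobs affect the schedule up to a given time, so we may use induction from the highest priority downwards. Let $h(t)$ count the jobs active at time $t$ with higher priority than a job $J$, and let primes refer to the modified system. The induction hypothesis gives $h'(t)\le h(t)$. Since $v'\ge v$ and $v$ is non-increasing, $v'(h'(t))\ge v(h(t))$. So $J$ is offered at least the same speed at every instant, and it needs no more work.
\end{proof}

\begin{proof}[Proof of (a), and of (e) given (b)--(d)]
Stopping the old tasks reduces their future jobs to zero in a schedule that meets all deadlines. Hence Lemma~\ref{lem:mono} gives (a).

SM-MSO enables each new task $\tau$ at time $t_m\le\bar t_m\le\mathcal D(\tau)$. The new mode then runs alone and meets its deadlines. For AM-MSO, every subset of the new mode is schedulable on all $m$ CPUs by Lemma~\ref{lem:mono}. So $\tau$ is enabled in some round $k=\kappa(\tau)\le m$, at time $t_k\le\bar t_k\le\mathcal D(\tau)$.
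\end{proof}

\subsection{Charging the idle capacity}

Let $L_1,\dots,L_m$ be the last $m$ rem-jobs in order of completion, with ties broken arbitrarily, so that $L_i$ completes at $t_i$. Let $p_i$ be the size of $L_i$ and $r_i(t)$ its speed at time $t$, which is zero when it is not running. For $1\le j<m$, we call the interval $[t_j,t_{j+1})$ \emph{phase $j$}. We use only two facts about the schedule.
\begin{itemize}
\item[(A)] No CPU is idle in $[0,t_1)$. In phase $j$, the jobs $L_{j+1},\dots,L_m$ run at the speeds $s_{j+1},\dots,s_m$ in some order, and the idle CPUs have total speed $\sigma_j$.
\item[(B)] Any $m-k+1$ rem-jobs include one of size at most $b_k$, since at most $m-k$ tasks have a larger WCET. In particular, the $k$th smallest of $p_1,\dots,p_m$ is at most $b_k$.
\end{itemize}

\begin{Lemma}[Charging]\label{lem:charge}
Let $1\le k\le m$, and let $w_1,\dots,w_m\ge0$ satisfy
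\begin{equation}\label{eq:cover}
\sum_{i>j}w_i\,r_i(t)\ \ge\ \sigma_j\qquad\text{throughout every phase }j<k.
\end{equation}
Then $St_k\le P+\sum_i w_ip_i$. If moreover $w_1\le\dots\le w_m$, then $St_k\le P+\sum_i w_ib_i$.
\end{Lemma}
\begin{proof}
The platform has capacity $St_k$ in $[0,t_k)$. The rem-jobs use at most $P$ of it. By (A) and~\eqref{eq:cover}, the rest is at most $\int_0^{t_k}\sum_i w_ir_i(t)\,dt\le\sum_i w_ip_i$. If the weights are non-decreasing, sorting the $p_i$ in non-decreasing order cannot lower this sum, and then (B) applies term by term.
\end{proof}

\section{Identical platforms and FJP schedulers}
\label{sec:ident}

Part (b) needs a single non-zero weight.

\begin{Lemma}\label{lem:ident}
Upon an identical platform, $t_k\le I_k$.
\end{Lemma}
\begin{proof}
By (B), some $i\ge k$ has $p_i\le b_k$. The job $L_i$ runs at speed $1$ in every phase $j<k$, where $\sigma_j=j\le k-1$. Lemma~\ref{lem:charge}, with $w_i=k-1$ and the other weights zero, gives $mt_k\le P+(k-1)b_k$. If $n=m$, no job ever waits, so $t_k\le t_i=p_i\le b_k=c_k$.
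\end{proof}

\section{Uniform platforms and FJP schedulers}
\label{sec:unif}

Part (c) follows from two further choices of weights.

\subsection{Upper-bounds on the idle-instants}

\begin{Lemma}\label{lem:unif}
Upon a uniform platform, $t_k\le U_k$.
\end{Lemma}
\begin{proof}
Put $R=S-\sigma_{k-1}$ and take the non-decreasing weights $w_i=\sigma_{\min(i,k)-1}/R$. In phase $j<k$, every running rem-job has weight at least $\sigma_j/R$, and their speeds sum to $S-\sigma_j\ge R$. So~\eqref{eq:cover} holds. Since $\sum_{i>j}b_i=P-P_{n-m+j}$, Lemma~\ref{lem:charge} gives
\[ St_k\le P+\frac1R\sum_{j<k}s_j\sum_{i>j}b_i=\frac1R\Bigl(SP-\sum_{j<k}s_jP_{n-m+j}\Bigr)=SU_k.\qedhere \]
\end{proof}

\subsection{Two more upper-bounds on the makespan}

\begin{Lemma}\label{lem:geo}
Let $0\le\gamma\le\rho S/s_m$, and put $q=1-\gamma$ and $\beta=S/s_m-1$. Upon a uniform platform,
\begin{equation}\label{eq:geo}
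t_m\ \le\ \frac1S\Bigl(P+\beta\sum_{i=1}^m q^{m-i}b_i\Bigr)\ \le\ G(\gamma).
\end{equation}
\end{Lemma}
\begin{proof}
The hypothesis says that $\gamma\sigma_i\le(\beta+1)s_i$ for every $i$. For $i=m$ this gives $0\le q\le1$, so the weights $w_i=\beta q^{m-i}$ are non-negative and non-decreasing. For $i<m$ we rewrite it as $\beta s_i\ge\sigma_{i-1}-q\sigma_i$. Note also that $\beta s_m=\sigma_{m-1}$.

In phase $j$, the weights $\beta,\beta q,\dots,\beta q^{m-j-1}$ are paired with the speeds $s_{j+1},\dots,s_m$. The sum of the products is smallest when larger weights go with slower CPUs. Therefore
\[ \sum_{i>j}w_ir_i(t)\ \ge\ \sum_{i=j+1}^{m}q^{i-j-1}\beta s_i\ \ge\ \sum_{i=j+1}^{m-1}q^{i-j-1}(\sigma_{i-1}-q\sigma_i)+q^{m-j-1}\sigma_{m-1}\ =\ \sigma_j, \]
and Lemma~\ref{lem:charge} gives the first inequality.

For the second, the coefficient of $c_i$ in $SG(\gamma)$ is
\[ (\beta+1)q^{n-i}+(1-q)\sum_{\ell=i+1}^nq^{n-\ell}=1+\beta q^{n-i}. \]
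So $SG(\gamma)=P+\beta\sum_{i=1}^nq^{n-i}c_i$, and the middle expression in~\eqref{eq:geo} keeps only the last $m$ terms of this sum.
\end{proof}

\begin{Corollary}\label{cor:geo}
Upon a uniform platform, $t_m\le G(s_1/s_m)$ and $t_m\le G(\rho)$.
\end{Corollary}
\begin{proof}
Both $s_1/s_m$ and $\rho$ are at most $\rho S/s_m$, because $\rho\ge s_1/S$ and $S\ge s_m$.
\end{proof}

\subsection{Accuracy of the upper-bounds}

\begin{Observation}
The makespan of the critical rem-job set is at least $P/S$ and at least $c_n/s_m$. Since $I_m\le P/m+c_n$ and $U_m\le P/s_m$, we recover the competitive factors of~\cite{NMAG}: $2$ for $I_m$ upon identical platforms, and $S/s_m$ for $U_m$.
\end{Observation}

\begin{Observation}\label{obs:sharp}
The middle expression in~\eqref{eq:geo} is non-increasing in $\gamma$. At $\gamma=\rho S/s_m$ it is therefore no larger than either bound of Corollary~\ref{cor:geo}. Upon an identical platform this choice gives $q=0$ and Graham's bound $(P+(m-1)c_n)/m$.
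\end{Observation}

\begin{Example}\label{ex:numbers}
For speeds $(1,2,10)$ and WCETs $(50,80,99)$, the maximum makespan is $20$~\cite{NMAG}. The bounds $U_m$, $G(s_1/s_m)$ and $G(\rho)$ are about $20.52$, $22.50$ and $20.64$. Observation~\ref{obs:sharp} gives about $20.17$.

The bound of~\cite{JGLY}, specialized to independent jobs, is $(P+\lambda c_n)/S$ with $\lambda=\max_i\sigma_{i-1}/s_i$. It is Lemma~\ref{lem:charge} with the single weight $w_m=\lambda$. For speeds $(1,1,10)$ and three unit jobs it equals $1/3$, whereas $U_m$, $G(s_1/s_m)$ and $G(\rho)$ are all below $0.3$.
\end{Example}

\section{Identical or uniform platforms and FTP schedulers}
\label{sec:ftp}

With task priorities fixed, every set of rem-jobs arises from the critical set by reducing sizes. By Lemma~\ref{lem:mono} no completion time grows, so $t_k\le F_k$. Equality holds when all old tasks release a job at time $0$ and these jobs execute for their WCETs. It remains to compute $F_k$.

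\begin{Lemma}[After~\cite{MNG}]\label{lem:ftp}
Start from $x_1=\dots=x_m=0$, and keep $x_{m+1}=\infty$. Take the old tasks by decreasing priority. For a task of WCET $c$, replace $x_1,\dots,x_m$ simultaneously by
\begin{equation}\label{eq:rec}
x_j'=\min\Bigl\{x_{j+1},\ x_j+\frac{\max\{0,\,c-A_j\}}{s_j}\Bigr\},\qquad\text{where } A_j=\sum_{\ell<j}s_\ell(x_{\ell+1}-x_\ell).
\end{equation}
At the end, $x_k=F_k$ for $1\le k\le m$.
\end{Lemma}
\begin{proof}
Suppose that the $x_j$ are the idle-instants of the jobs taken so far. The next job does not affect those jobs. It waits until $x_1$ and is offered speed $s_j$ in $[x_j,x_{j+1})$, hence $A_j$ units of work by time $x_j$. Let $f$ be its completion time. With this job included, at most $m-j$ jobs are unfinished at time $t$ exactly when $t\ge x_{j+1}$ or $t\ge\max\{x_j,f\}$. The new $j$th idle-instant is therefore $\min\{x_{j+1},\max\{x_j,f\}\}$. If $c\le A_j$, this is $x_j$. Otherwise the job has $c-A_j$ units left at time $x_j$, and it runs at speed $s_j$ until it completes or $x_{j+1}$ is reached. Both cases agree with~\eqref{eq:rec}.
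\end{proof}

Upon an identical platform $f=x_1+c$, so each step adds $c$ to the smallest entry and sorts the entries again. This is the least-loaded-CPU rule of~\cite[Lemma~12]{NMAG}. Part (d), and with it Theorem~\ref{thm:main}, is proved.

\section{Why the two corrections are needed}

\begin{Example}[The positive part]\label{ex:plus}
The last case of the recurrence printed in~\cite[Lemma~16]{NMAG} has $c-A_j$ in place of $\max\{0,c-A_j\}$. Take speeds $(1,2)$ and a job of size $10$, followed in priority by a job of size $1$. The first job gives $(x_1,x_2)=(0,5)$. The printed recurrence then returns the makespan $5+(1-5)/2=3$, although the first job runs until time $5$.
\end{Example}

\begin{Example}[New-mode jobs under AM-MSO]\label{ex:async}
Take three identical CPUs, and let every minimum inter-arrival time be $10$. The old mode has three tasks with WCETs $1,3,5$ and relative deadline $10$. The new mode has four tasks, listed by decreasing priority.
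\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\tau_1$ & $\tau_2$ & $\tau_3$ & $\tau_4$\\ \hline
WCET & 1 & 1 & 2 & 1\\ \hline
Relative deadline & 1 & 1 & 3 & 3\\ \hline
Transition deadline & 11 & 11 & 10 & 10\\ \hline
\end{tabular}
\end{center}
The transition deadlines in the opposite direction are $10$.

When the new tasks run alone, at most one job of each higher-priority task can delay a given job before its deadline. So $\{\tau_3,\tau_4\}$ is schedulable on one CPU. Adding $\tau_1$ or $\tau_2$ can make four units of work due within three time units. On two CPUs all four tasks are schedulable: $\tau_1$ and $\tau_2$ never wait, $\tau_3$ waits at most $(1+1)/2=1$, and $\tau_4$ at most $(1+1+2)/2=2$. By Lemma~\ref{lem:mono} they are also schedulable on three CPUs. Thus $\tau_3,\tau_4$ are enabled in round~1 and $\tau_1,\tau_2$ in round~2. In both directions every bound of Theorem~\ref{thm:main} is at most $P\le9$, so Test~\ref{test:async} accepts.

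The critical rem-job set gives $(t_1,t_2,t_3)=(1,3,5)$. Let each new task release a job of full WCET as soon as it is enabled. Then five units of new-mode work are due at time $4$, but the rem-jobs leave only $(4-1)+(4-3)=4$ units of capacity before that time. A deadline is missed during the transition.
\end{Example}

This example does not contradict~\cite[Lemma~3]{NMAG}, which says that extra fast CPUs preserve the schedulability of a fixed task set and is a case of Lemma~\ref{lem:mono}. Here the task set grows while a job is still carrying a delay incurred on fewer CPUs.

\section{Conclusion and open problems}
\label{sec:conclusion}

In the model of Section~\ref{sec:model}, the FJP bounds of~\cite{NMAG} are three instances of one charging lemma, as Table~\ref{tab:glance} shows. Their proofs use only facts (A) and (B). They therefore need neither predictability nor a worst-case set of jobs, and they remain true if the priorities among the rem-jobs change over time.

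\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|}
\hline
Bound & Route in~\cite{NMAG}, after predictability & Weights in Lemma~\ref{lem:charge}\\ \hline
$I_k$ & gap lemma of~\cite{NGA} & $k-1$ on one job\\ \hline
$U_k$ & lower-bounds on the earlier idle-instants & $\sigma_{\min(i,k)-1}/(S-\sigma_{k-1})$\\ \hline
$G(s_1/s_m)$, $G(\rho)$ & two analyses in~\cite{Nelis} & $\beta q^{m-i}$\\ \hline
\end{tabular}
\caption{The FJP bounds and their proofs.}
\label{tab:glance}
\end{table}

We leave two questions open. How close does the best choice of weights come to the maximum makespan over all fixed priority assignments? And which stronger enabling condition would let AM-MSO guarantee the deadlines of new-mode jobs while still enabling tasks early?

\end{document}
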